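# The Dataset Size Sets a Sharp Threshold for the Reversal of Adam's Implicit Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo and Shigida (2026) predict that a larger $\beta_2$ moves Adam toward sharper points when batches are large and toward flatter points when they are small. We determine when the memory correction behind this prediction can produce such a reversal. The deciding quantity is the covariance between different batches, which their analysis places in a remainder. We compute the average correction for $\beta_2$ near one, uniformly in the batch size and the dataset size $N$. For parameters that enter the model through a product and whose standardized per-sample gradients are bounded, this gives a sharp threshold. If the gradient noise scale is at most $N-1$, doubling the memory improves the regularization coefficient by at most $O(\sqrt{1-\beta_2})$, for every batch size and every data-oblivious sampler with bounded reuse. If it exceeds $N-1$ by any fixed factor, random reshuffling gives an improvement of constant order. The threshold coincides with a known gradient test for overfitting. Above it, we find the transition batch size, show that shuffling once is optimal among epoch-based samplers, and prove the reversal for Adam's actual iterates in a least-squares example.

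## 1 Introduction

Adam [7] divides each update by a running estimate of the gradient's magnitude, formed over about $1/(1-\beta_2)$ steps. In full-batch training, the lag of this estimate pushes the iterates toward sharper regions, and the push grows with $\beta_2$ [4].

Cattaneo and Shigida [6] report that the trend reverses for small batches. To explain this, they expand Adam's memory correction to second order in the noise and reduce it to a coefficient $C_{\rm total}$. For $\beta_1=0.9$, this coefficient increases with $\beta_2$ once the batch size $b$ is below about $2\mathcal B_{\rm simple}$, where $\mathcal B_{\rm simple}$ is the simple noise scale [14]. The dataset size does not appear, because the number of batches per epoch is sent to infinity.

We ask how much of this prediction the correction can support when neither the noise nor the finite-epoch terms are treated as small. A reversal does exist, but it is controlled by $\mathcal B_{\rm simple}/N$ and by the length of the memory in epochs.

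We make the following contributions.

1. In Section 3.1, we show that for two parameters entering the model through their product, the average correction gives the drift in sharpness of Adam's actual iterates (Theorem 1).
2. In Section 3.2, we compute the average correction for general losses and a broad class of samplers, with an error uniform in $N$ and $b$ (Theorem 2).
3. In Section 3.3, we prove that a noise scale above $N-1$ is necessary for a reversal of constant size (Theorem 3). Random reshuffling attains this threshold, and shuffling once gives the strongest regularization among epoch-based samplers (Theorem 4).
4. In Section 4, we give a least-squares problem on which, at equal training loss, a larger $\beta_2$ ends flatter below an explicit batch size and sharper above it (Theorem 5).

### 1.1 Related Work

**Implicit bias of Adam.** The correction we study is due to [5, 6], following the full-batch analysis in [4]. The covariance $-\boldsymbol\Sigma/(N-1)$ of two batches in one epoch is computed in [6] and then neglected. Our results come from keeping it. Li, Wen and Lyu [9] and Zhang et al. [18] describe Adam near a manifold of minimizers, with independent batches and $1-\beta_2$ tied to the learning rate. Baek, Song and Yun [1] study the limiting direction of incremental Adam on separable data. To our knowledge, no earlier work identifies a dataset-size threshold for the effect of $\beta_2$ on sharpness.

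**Sampling without replacement.** Smith et al. [16] and Beneventano [2] derive implicit regularizers for SGD without replacement. Kühn and Rosenow [8] compute the noise autocorrelation under random reshuffling, which is the second row of Table 1. They suggest that it favors flat minima, as injected anticorrelated noise does [15]. These works concern gradient descent without an adaptive denominator, and controlling that denominator is the main difficulty here.

**Gradient tests for overfitting.** Mahsereci et al. [11] stop training when the squared gradient falls below its estimated sampling variance. In one coordinate, their rule is exactly our threshold. Litman and Guo [10] use the same kind of statistic to gate updates explicitly. We find that it already governs the implicit bias of unmodified Adam.

## 2 Framework

**Losses and gradients.** There are $N$ per-sample losses $\ell_r$ with mean $\mathcal L$. We write $\boldsymbol g=\nabla\mathcal L$,
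$$\boldsymbol\Sigma=\frac1N\sum_r(\nabla\ell_r-\boldsymbol g)(\nabla\ell_r-\boldsymbol g)^{\mathsf T},\qquad \mathcal B_{\rm simple}=\frac{\operatorname{tr}\boldsymbol\Sigma}{\|\boldsymbol g\|^2}.$$
Step $t$ uses a set $\mathcal J_t$ of $b$ samples, whose mean loss is $\mathcal L_t$. An epoch has $m=N/b\ge2$ steps. Throughout, $0<\beta_1\le\beta_2<1$ and $\delta=1-\beta_2$. Adam is the iteration
$$\theta_{t+1,j}=\theta_{t,j}-\eta\,\frac{\sum_{k=0}^t\mu_{t,k}\,\partial_j\mathcal L_k(\boldsymbol\theta_k)}{\big(\sum_{k=0}^t\nu_{t,k}\,|\partial_j\mathcal L_k(\boldsymbol\theta_k)|^2+\epsilon\big)^{1/2}},$$
where the weights $\mu_{t,k}\propto\beta_1^{t-k}$ and $\nu_{t,k}\propto\beta_2^{t-k}$ each sum to one. When $\epsilon=0$, we set $0/0=0$.

**Oblivious samplers.** Take countably many independent uniform permutations of the data, and call a position in one of them a *slot*. An *oblivious sampler* is a deterministic sequence $(I_t)_{t\in\mathbb Z}$, where $I_t$ consists of $b$ slots of a single permutation. The batch $\mathcal J_t$ is the content of these slots. We require the law of $(\mathcal J_t)$ to be periodic in time, and write $\bar{\mathbb E}$ for the expectation averaged over $t$ in one period.

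An *epoch sampler* reads a whole permutation in each epoch. Random reshuffling takes a fresh permutation every time, and shuffle-once repeats the same one in the same order. Independent sampling is oblivious too: it takes a fresh permutation for each batch.

Gradients in distinct slots of one permutation have covariance $-\boldsymbol\Sigma/(N-1)$. Summing over slots gives, at any fixed $\boldsymbol\theta$,
$$\bar{\mathbb E}\big[(\nabla\mathcal L_t-\boldsymbol g)(\nabla\mathcal L_{t-q}-\boldsymbol g)^{\mathsf T}\big]=\varrho_q\frac{\boldsymbol\Sigma}{N-1},\qquad \varrho_q:=\frac N{b^2}\bar{\mathbb E}|\mathcal J_t\cap\mathcal J_{t-q}|-1\ge-1. \tag{1}$$
Note that $\varrho_{-q}=\varrho_q$ and $\varrho_0=m-1$.

**The memory correction.** Put $\mu_k=(1-\beta_1)\beta_1^k$. At a fixed $\boldsymbol\theta$, define
$$M_{t,j}=\sum_{k\ge0}\mu_k\,\partial_j\mathcal L_{t-k},\qquad V_{t,j}=\epsilon+\delta\sum_{k\ge0}\beta_2^k\,|\partial_j\mathcal L_{t-k}|^2,\qquad F_{t,j}=\frac{M_{t,j}}{\sqrt{V_{t,j}}}.$$
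Apart from start-up terms that decay exponentially in $t$, the memoryless step of [6] is $-\eta F_{t,j}-\eta^2\mathrm{Corr}_{t,j}$, where
$$\mathrm{Corr}_{t,j}=\sum_i\sum_{q\ge1}F_{t-q,i}\left(\beta_1^q\,\frac{\partial_iM_{t-q,j}}{\sqrt{V_{t,j}}}-\beta_2^q\,F_{t,j}\,\frac{\partial_iV_{t-q,j}}{2V_{t,j}}\right). \tag{2}$$
The weights $\omega_l=\frac{1-\beta_1}{1+\beta_1}\beta_1^{|l|}$, $l\in\mathbb Z$, sum to one, and (1) yields
$$\bar{\mathbb E}[M_{t,j}M_{t-q,i}]=g_ig_j+\gamma_q\frac{\Sigma_{ij}}{N-1},\qquad \gamma_q:=\sum_{l\in\mathbb Z}\omega_l\varrho_{q+l}>-1. \tag{3}$$

**Product pairs.** The main term $F_{t,j}$ also depends on $\beta_2$, so in general the correction alone does not decide which run is sharper. The following setting separates the two.

Parameters $u,v>0$ form a *product pair* if the losses depend on them only through $w=uv$. The other parameters and the data are arbitrary. A diagonal linear network, for example, is made of such pairs. Put
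$$D=u-v,\qquad S=u+v=\sqrt{D^2+4w}.$$
The pair contributes $|\partial_w\mathcal L|\,S$ to the sharpness proxy $\|\boldsymbol g\|_1$ used in [6]. An $\ell_\infty$ perturbation of radius $\rho<\min(u,v)$ moves $w$ over the interval with endpoints $w+\rho^2\pm\rho S$. So, with $w$ and the other parameters fixed, both the proxy and the exact $\ell_\infty$-sharpness are nondecreasing in $|D|$. For $\epsilon=0$, the main term moves $u$ and $v$ equally and leaves $D$ unchanged.

For a product pair we take $\epsilon=0$ and drop coordinate indices. Let $z_r=\partial_w\ell_r$ have mean $g\ne0$, variance $\Sigma$ and batch means $G_t$. Form $M_t,V_t,F_t$ from $G_t$ as above. Then (2) gives $\mathrm{Corr}_{t,u}-\mathrm{Corr}_{t,v}=c_tD/w$, where
$$c_t=\sum_{q\ge1}F_{t-q}\left(\beta_1^q\,\frac{M_{t-q}}{\sqrt{V_t}}-\beta_2^q\,F_t\,\frac{V_{t-q}}{V_t}\right). \tag{4}$$
We call $C=\bar{\mathbb E}c_t$ the *regularization coefficient* and $f=\bar{\mathbb E}F_t$ the mean step. The coefficient $C$ is the exact counterpart of $C_{\rm total}$. Positive values mean flattening, and without noise both equal $\frac{\beta_1}{1-\beta_1}-\frac{\beta_2}{1-\beta_2}$.

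**The overfitting ratio.** The pair's noise scale is $\mathcal B=\Sigma/g^2$. It equals $\mathcal B_{\rm simple}$ when all coordinates have the same noise-to-signal ratio, which is the approximation made in [6]. Define
$$\kappa=\frac{\mathcal B}{N-1},\qquad\text{so that}\qquad\frac1{N(N-1)}\sum_{r\ne r'}z_rz_{r'}=g^2(1-\kappa).$$
Thus $\kappa>1$ exactly when a small gradient step in $w$, computed from $N-1$ samples, raises the loss of the omitted sample on average, to first order. The stopping statistic of [11] for this coordinate is $1-1/\kappa$.

### 2.1 Warm-up: Gradients of Unit Size

Let $b=1$ and $z_r\in\{-1,1\}$. Then $V_t=1$, and (3) and (4) give exactly
$$C=g^2\Big\{\frac{\beta_1}{1-\beta_1}(1+\kappa\gamma_0)-\sum_{q\ge1}\beta_2^q(1+\kappa\gamma_q)\Big\}.$$
If $\kappa\le1$, every $1+\kappa\gamma_q$ is positive. Hence $C$ is strictly decreasing in $\beta_2$, for all $\beta_1$ and every oblivious sampler.

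The formula shows the mechanism. Remembering a past step flattens only if the current step tends to undo it. An oblivious sampler can arrange this only when distinct samples disagree on average.

### 2.2 Summary

We follow the three steps of [6]. We first connect $C$ to Adam's iterates, then compute it when $V_t$ is random, and finally determine when it increases with $\beta_2$.

## 3 Finite-Epoch Effects in Adam

### 3.1 Step 1: Removing Memory

**Theorem 1 (Drift of the iterates).** Fix the betas, the batch size, and a dataset with a product pair whose losses are $C^2$ in $w$ and the other parameters. Run Adam with $\epsilon=0$ and random reshuffling. Let $\tau$ be the exit time from a compact set $\Theta$ on which $u,v>0$ and $g\ne0$. As $\eta\to0$ and $n\to\infty$, at any relative rate,
$$\max_{t\le n\wedge\tau}\Big|D_t-D_0+\eta^2\sum_{k<t}C(\boldsymbol\theta_k)\frac{D_k}{w_k}\Big|=o_{\mathbb P}(\eta^2n), \tag{5}$$
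$$\max_{t\le n\wedge\tau}\Big|S_t-S_0+2\eta\sum_{k<t}f(\boldsymbol\theta_k)\Big|=o_{\mathbb P}(\eta n). \tag{6}$$

So $|D|$ contracts at the rate $\eta^2C/w$ per step. The proof is in Appendix A.

### 3.2 Step 2: Averaging the Correction

**Assumption R (Bounded reuse).** No slot is read more than $K$ times in any $\lceil1/\delta\rceil$ consecutive steps.

Random reshuffling and independent sampling satisfy this with $K=1$, for all $N$, $b$ and $\beta_2$. Every epoch sampler satisfies it when $\delta m$ is bounded below.

Let $s_j^2=g_j^2+\frac{m-1}{N-1}\Sigma_{jj}+\epsilon$ be the mean of $V_{t,j}$, and let $a_j=g_j/s_j$. For a product pair, $a^2=1/(1+(m-1)\kappa)$.

**Theorem 2 (Average correction at finite $N$).** Let $\delta\le(1-\beta_1)/2$, and let an oblivious sampler satisfy Assumption R. The constants in $O(\cdot)$ below depend only on $K$ and $\beta_1$.

(a) Suppose that $\dim\boldsymbol\theta$, $1/\epsilon$, and the first two derivatives of every $\ell_r$ at $\boldsymbol\theta$ are bounded by $K$. Then, for some $A_j$ that does not depend on $\beta_2$,
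$$\bar{\mathbb E}\,\mathrm{Corr}_{t,j}=A_j-\sum_i\frac{\partial_is_j}{s_is_j^2}\sum_{q\ge1}\beta_2^q\Big(g_ig_j+\varrho_q\frac{\Sigma_{ij}}{N-1}\Big)+O\big(\sqrt\delta+\max_i|a_i|\big).$$

(b) For a product pair with $\max_r|z_r-g|\le K\sqrt\Sigma$, we have $f=a+O(\delta)$ and
$$C=a^2\sum_{q\ge1}(\beta_1^q-\beta_2^q)(1+\kappa\varrho_q)+O\big(\sqrt\delta+|a|\big). \tag{7}$$

The proof is in Appendix B. Concentration of $V_t$ alone would give an error of order $\delta^{-1/2}$, which is larger than the effect we study. We gain the missing factor by using twice the fact that the noise in a permutation sums to zero.

### 3.3 Step 3: Interpretation

**When a reversal is impossible.** The inequality $\varrho_q\ge-1$ leads to a lower bound on the noise scale that a reversal requires.

**Theorem 3 (Lower bound).** For each $K$ and $\beta_1$ there are $K',\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $\delta'=1-\beta_2'\le\delta/2$. Take any product pair as in Theorem 2(b), any batch size, and any oblivious sampler satisfying Assumption R for $\beta_2'$. If $\mathcal B\le N-1$, then $C(\beta_2)\le K'\sqrt\delta$ and
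$$C(\beta_2')-C(\beta_2)\le K'\sqrt\delta-\frac{(1-\kappa)a^2}2\Big(\frac1{\delta'}-\frac1\delta\Big).$$

In particular, under random reshuffling with $\mathcal B<N-1$, we have $C\to-\infty$ as $\beta_2\to1$, however small $b/\mathcal B$ is. This is compatible with the small-noise expansion in [6]. It shows that, for product pairs, the rule extrapolated from that expansion needs an additional condition involving $N$.

**When a reversal occurs.** The relevant variable is $\delta m=(1-\beta_2)N/b$, the epoch length divided by the memory length.

**Theorem 4 (The threshold is attained).** Fix $K$ and $\beta_1$, and take product pairs as in Theorem 2(b). Let $\delta\to0$ and $\delta m\to x\in(0,\infty)$, and let the overfitting ratios converge to $\kappa\in(0,\infty)$.

(a) For the three samplers in Table 1, $C$ converges to the limit shown.

(b) If $\kappa\le1$, then $C_{\rm RR}(\cdot,\kappa)$ is strictly increasing. If $\kappa>1$, it increases strictly to a positive maximum and then decreases strictly. The maximizer $x_*(\kappa)$ is the unique solution of
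$$1+e^{-x}-\frac{2(1-e^{-x})}x=\frac1\kappa. \tag{8}$$

(c) For every sequence of epoch samplers, $\limsup C\le C_{\rm SO}(x,\kappa)$.

*Table 1: Batch overlaps and limiting coefficients.*

| Sampler | $1+\varrho_q$ for $q\ge1$ | Limit of $C$ |
|---|---|---|
| Independent | $1$ | $-\dfrac1{\kappa x}$ |
| Random reshuffling | $\min(q/m,1)$ | $C_{\rm RR}(x,\kappa)=\dfrac{1-1/\kappa}x-\dfrac{1-e^{-x}}{x^2}$ |
| Shuffle-once | $m$ if $m$ divides $q$, otherwise $0$ | $C_{\rm SO}(x,\kappa)=\dfrac{1-1/\kappa}x-\dfrac1{e^x-1}$ |

Both theorems are proved in Appendix C. For any $\kappa>1$, halving $\delta$ at $x=2x_*$ under random reshuffling raises $C$ by an amount bounded away from zero. Hence $N-1$ in Theorem 3 cannot be replaced by $(1+\varepsilon)(N-1)$ for any $\varepsilon>0$.

**How the batch size enters.** Raising $\beta_2$ lowers $x$. For $\kappa>1$, it therefore raises $C_{\rm RR}$ exactly when
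$$b<b_*:=\frac{(1-\beta_2)N}{x_*(\kappa)}.$$
This is the direction reported in [6]. The left side of (8) behaves like $x^2/6$ near zero, so $b_*\approx(1-\beta_2)\sqrt{N\mathcal B/6}$ for large $\kappa$.

At the maximum, the memory measured in samples is $b/(1-\beta_2)=N/x_*$, whatever the batch size. Marek et al. [12] recommend a scaling of the same form on empirical grounds, in a different training regime.

**Takeaway.** Longer second-moment memory can give a substantial gain in flatness only after the gradient test for overfitting has triggered. Past that point, small batches favor a larger $\beta_2$ because they need more steps to cover the optimal number of samples.

## 4 A Least-Squares Example

Let $\ell_r(u,v)=\frac12(uv-Y_r)^2$, where the labels have empirical mean $1$, empirical variance $1$, and $|Y_r-1|\le K$. For instance, half may be $0$ and half $2$. Here $g=w-1$ and $\mathcal B_{\rm simple}=\mathcal B=g^{-2}$ exactly.

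Fix $D_0\ne0$ and $0<\kappa_0<\kappa_1$, and set $W_i=1+(\kappa_i(N-1))^{-1/2}$ for $i=0,1$. Start at the point with $u,v>0$, $D=D_0$ and $w=W_0$. Run Adam with $\epsilon=0$ and random reshuffling until $w$ first reaches $W_1$, shortening the last step to land on that level.

All runs then end at the same training loss. There, $\|\boldsymbol g\|_1$, the $\ell_\infty$-sharpness at any small radius, and the Hessian trace $D^2+2w$ are all strictly increasing in $|D|$. Define the effective ratio $\bar\kappa$ by
$$\frac1{\bar\kappa}=\frac{1/\kappa_0-1/\kappa_1}{\log(\kappa_1/\kappa_0)}.$$

**Theorem 5 (Reversal of the final sharpness).** Fix $\beta_1$ and $K$. Take a sequence of such datasets, batch sizes and values of $\beta_2$ with $\delta\to0$ and $\delta N/b\to x\in(0,\infty)$. For each sufficiently late member, the final imbalance is $D_0(1-\eta\Lambda+o_{\mathbb P}(\eta))$ as $\eta\to0$, where $\Lambda$ is deterministic. Along the sequence,
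$$\sqrt b\,\Lambda\longrightarrow\frac{\log(\kappa_1/\kappa_0)}{2\sqrt{D_0^2+4}}\;C_{\rm RR}(x,\bar\kappa). \tag{9}$$
Compare this run with one in which $1-\beta_2$ is halved. For sufficiently late members, the following hold with probability tending to one as $\eta\to0$.

(a) If $\bar\kappa\le1$, the larger $\beta_2$ ends strictly sharper, whatever $x$ is.

(b) If $\bar\kappa>1$, there is $x_c\in(x_*(\bar\kappa),2x_*(\bar\kappa))$, depending only on $\bar\kappa$, such that the larger $\beta_2$ ends strictly flatter if $x>x_c$ and strictly sharper if $x<x_c$.

The proof is in Appendix D. In case (b), changing only the batch size reverses the comparison, at $b\approx(1-\beta_2)N/x_c$. In every case $b/\mathcal B_{\rm simple}\to0$ along the whole run, so a comparison of $b$ with $2\mathcal B_{\rm simple}$ cannot tell the outcomes apart.

**Scope.** Outside Section 2.1, the formulas for $C$ are asymptotic as $\beta_2\to1$. They assume bounded standardized gradients, which excludes very sparse or heavy-tailed ones. The results on iterates concern product pairs under random reshuffling, to first order in $\eta$. For other models and samplers, our statements concern the average correction. We do not claim that this mechanism accounts for the language-model experiments in [6].

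## A Proof of Theorem 1

The local expansion below is the memory-removal argument of [5], adapted to $\epsilon=0$. Constants in this appendix may depend on everything except $\eta$, the time indices and the block length $L$.

**Expanding one step.** Define
$$\mathcal A_t(\zeta)=\frac{\sum_{k=0}^t\mu_{t,k}\zeta_k}{(\sum_{k=0}^t\nu_{t,k}\zeta_k^2)^{1/2}}.$$
Since $\mu_{t,k}\le\nu_{t,k}/\delta$, Jensen's inequality bounds $\sum_k\mu_{t,k}|\zeta_k|$ by $\delta^{-1/2}$ times the denominator. Every step of Adam is therefore $O(\eta)$.

Let $t<\tau$ and $\zeta_k=G_k(\boldsymbol\theta_k)$. By scale invariance,
$$u_{t+1}=u_t-\eta\mathcal A_t\big((\zeta_kv_k/v_t)_k\big),\qquad v_{t+1}=v_t-\eta\mathcal A_t\big((\zeta_ku_k/u_t)_k\big).$$
If $t<m$, the factors $v_k/v_t$ and $u_k/u_t$ are $1+O(\eta)$. They change the numerator and the denominator by $O(\eta)$ times the denominator, so $D_{t+1}-D_t=O(\eta^2)$.

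Now let $t\ge m$, and write $G=(G_k(\boldsymbol\theta_t))_k$. The last $2m$ batches contain a complete epoch, so one of them has $|G_k|\ge|g(\boldsymbol\theta_t)|$. The sequences $G$, $\zeta$ and the two arguments above are bounded, and their $k$th entries differ by $O(\eta(t-k))$. For small $\eta$, the denominator is thus bounded below on their convex hull. There,
$$\partial_k\mathcal A_t=O(\beta_2^{t-k}),\qquad\partial_k\partial_l\mathcal A_t=O\big(\beta_2^{(t-k)/2+(t-l)/2}\big).$$
Expand about $\zeta$, and then replace $\zeta$ by $G$ in the linear term:
$$\mathcal A_t\big((\zeta_kv_k/v_t)_k\big)=\mathcal A_t(\zeta)+\sum_{k<t}G_k\,\partial_k\mathcal A_t(G)\,\frac{v_k-v_t}{v_t}+O(\eta^2). \tag{10}$$
The same holds with $u$ in place of $v$. In particular, both increments equal
$$-\eta F_t(\boldsymbol\theta_t)+O(\eta^2+\eta\beta_2^t), \tag{11}$$
and this is trivially true for $t<m$ as well.

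The complete-epoch argument also bounds $V_l$ below on $\Theta$ for every $l\in\mathbb Z$. Hence $F_l$ and $c_l$ are uniformly bounded and Lipschitz there. Summing (11) gives
$$v_k-v_t=\eta\sum_{l=k}^{t-1}F_l(\boldsymbol\theta_t)+O\big(\eta^2(t-k)^2+\eta\beta_2^k\big).$$
Direct differentiation gives, for $1\le q\le t$,
$$\sum_{k\le t-q}G_k\,\partial_k\mathcal A_t(G)=\beta_1^q\frac{M_{t-q}}{\sqrt{V_t}}-\beta_2^qF_t\frac{V_{t-q}}{V_t}+O(\beta_2^t).$$
So the sum in (10) is $\eta c_t(\boldsymbol\theta_t)/v_t+O(\eta^2+\eta(t+1)\beta_2^t)$. Subtracting the two updates cancels $\mathcal A_t(\zeta)$. Since $1/v-1/u=D/w$, we obtain for all $t<\tau$
$$D_{t+1}-D_t=-\eta^2c_t(\boldsymbol\theta_t)\frac{D_t}{w_t}+O\big(\eta^3+\eta^2(t+1)\beta_2^t\big). \tag{12}$$

**Averaging.** Let $H_t$ be either of the functions $(c_t-C)D/w$ and $F_t-f$ on $\Theta$. At each fixed point, its sums over successive epochs have mean zero. They form a stationary ergodic sequence, being shifts of one function of i.i.d. permutations. The ergodic theorem on a finite net, together with the Lipschitz bound, gives
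$$\varepsilon_L:=\mathbb E\sup_\Theta\Big|\frac1L\sum_{0\le t<L}H_t\Big|\to0$$
as $L\to\infty$ through multiples of $m$. Split time into blocks of length $L$ and freeze $\boldsymbol\theta$ at the start of each block. Then
$$\mathbb E\max_{t\le n\wedge\tau}\Big|\sum_{k<t}H_k(\boldsymbol\theta_k)\Big|\le n\varepsilon_L+O(\eta Ln+L).$$
Since $L$ is arbitrary, the left side is $o(n)$. Summing (12) and (11) proves (5) and (6). ∎

## B Proof of Theorem 2

We write $Y\lesssim\varepsilon$ if $\|Y\|_{L^d}\le K_d\,\varepsilon$ for every finite $d$, where $K_d$ depends only on $d$, $K$ and $\beta_1$. Such bounds can be added and multiplied, by the inequalities of Minkowski and Hölder.

### B.1 Swapping Slots

Write $p\sim p'$ if two slots belong to the same permutation. Let $Y^{pp'}$ be the value of $Y$ after their contents are exchanged, and put $\Delta_{pp'}Y=Y-Y^{pp'}$. An exchange preserves the law of the permutations. For a function $\xi$ on the samples, $\xi_p$ denotes its value at the sample in slot $p$.

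The next lemma combines Maurey's martingale argument [13] with an exchangeable-pair identity in the style of Stein [17].

**Lemma 6.** Let $Y$ be a bounded function of the permutations.

(i) If $\Delta_{pp'}Y\lesssim\varepsilon_p+\varepsilon_{p'}$ for all $p\sim p'$, then $Y-\mathbb EY\lesssim(\sum_p\varepsilon_p^2)^{1/2}$.

(ii) If $\xi$ sums to zero over the samples, then $\mathbb E[\xi_pY]=N^{-1}\sum_{p'\sim p}\mathbb E[\xi_p\Delta_{pp'}Y]$.

*Proof.* (i) Reveal the permutations one at a time, and the slots of each in decreasing order of $\varepsilon_p$. Condition on everything up to and including slot $p$. Choose $p'$ uniformly among $p$ and the later slots of its permutation. Exchanging $p$ and $p'$ makes the arrangement of these slots uniform again. The martingale increment $Q_p$ at $p$ is therefore an average of conditional expectations of $\Delta_{pp'}Y$ with $\varepsilon_{p'}\le\varepsilon_p$, so $Q_p\lesssim\varepsilon_p$. Now apply Burkholder's inequality [3] in the form
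$$\Big\|\sum_pQ_p\Big\|_{L^d}\le K_d\Big(\sum_p\|Q_p\|_{L^d}^2\Big)^{1/2},\qquad d\ge2.$$

(ii) We have $\mathbb E[\xi_pY^{pp'}]=\mathbb E[\xi_{p'}Y]$ and $\sum_{p'\sim p}\xi_{p'}=0$. ∎

Call a process *regular with mean $a$* if
$$X_t=a+b^{-1/2}\sum_{p\in I_t}\xi_p,$$
where $\xi$ sums to zero and $|a|+\max|\xi|\lesssim1$. Then $|\Delta_{pp'}X_t|$ is at most a constant times $b^{-1/2}(\mathbf 1_{p\in I_t}+\mathbf 1_{p'\in I_t})$. Lemma 6(i) gives $X_t\lesssim1$.

Call a process *slow* if it has the form $Z_t=\text{const}+\delta\sum_{l\ge0}\beta_2^lX_{t-l}X'_{t-l}$ with $X,X'$ regular. Put $\alpha=\sqrt{\beta_2}$. Assumption R implies
$$\sigma_{t,p}:=\sum_{l\ge0}\alpha^l\,\mathbf 1_{p\in I_{t-l}}\lesssim1,\qquad\sum_p\sigma_{t,p}\lesssim\frac b\delta. \tag{13}$$
The product rule for differences gives $\Delta_{pp'}Z_t\lesssim\delta b^{-1/2}(\sigma_{t,p}+\sigma_{t,p'})$. By (13) and Lemma 6(i),
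$$\Delta_{pp'}Z_t\lesssim\delta b^{-1/2},\qquad Z_t-\mathbb EZ_t\lesssim\sqrt\delta. \tag{14}$$

### B.2 Decoupling the Denominator

**Lemma 7.** Let $M,M'$ be the $\mu$-weighted moving averages of two regular processes with means $a,a'$. Fix $t$. Let $\boldsymbol Z_q$ be a vector of at most three slow processes, each evaluated at time $t$ or $t-q$. Put $\Psi_q=\Phi(\boldsymbol Z_q)-\Phi(\mathbb E\boldsymbol Z_q)$, where the first two derivatives of $\Phi$ are uniformly $\lesssim1$. Then
$$\Psi_q\lesssim\sqrt\delta,\qquad\mathbb E[M_t\Psi_q]\lesssim\delta,\qquad\sum_{q\ge1}\beta_2^q\,\big|\mathbb E[M_tM'_{t-q}\Psi_q]\big|\lesssim\sqrt\delta+|a|+|a'|.$$

*Proof.* By (14), $\Psi_q\lesssim\sqrt\delta$ and $\Delta_{pp'}\Psi_q\lesssim\delta b^{-1/2}$. The linear Taylor term of $\Psi_q$ has mean zero, so $\mathbb E\Psi_q\lesssim\delta$. Write
$$M_t=a+b^{-1/2}\sum_ph_{0,p}\,\xi_p,\qquad M'_{t-q}=a'+b^{-1/2}\sum_yh_{q,y}\,\xi'_y,$$
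where $h_{q,y}=\sum_{k\ge0}\mu_k\mathbf 1_{y\in I_{t-q-k}}$. These weights satisfy
$$\sum_yh_{q,y}=b,\qquad\sum_{q\ge0}\alpha^qh_{q,y}\lesssim1. \tag{15}$$

*Terms with at most one noise factor.* Lemma 6(ii) gives $\mathbb E[\xi_p\Psi_q]\lesssim\delta b^{-1/2}$, and the same holds for $\xi'_y$. This proves the second claim. It also shows that the terms of $M_tM'_{t-q}$ containing $a$ or $a'$ contribute $\lesssim|a|+|a'|$ to the last sum.

*Second differences.* Let $p\sim p'$ and $y\sim y'$ be disjoint pairs. Regular processes are additive over slots, so
$$\Delta_{yy'}\Delta_{pp'}(X_kX'_k)=\Delta_{pp'}X_k\,\Delta_{yy'}X'_k+\Delta_{yy'}X_k\,\Delta_{pp'}X'_k.$$
This is $O(1/b)$, and it vanishes unless $I_k$ meets both pairs. Define
$$\Gamma(p,y)=\sum_{l\ge0}\alpha^l\,\mathbf 1_{p,y\in I_{t-l}}.$$
By (13), its row sums are $\lesssim b$. The second difference of $\Phi(\boldsymbol Z_q)$ is bounded by a constant times
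$$|\Delta_{pp'}\boldsymbol Z_q|\,|\Delta_{yy'}\boldsymbol Z_q|+|\Delta_{yy'}\Delta_{pp'}\boldsymbol Z_q|.$$
Using $\beta_2^{l-q}\le\alpha^{l-q}$ for $l\ge q$, we get
$$\Delta_{yy'}\Delta_{pp'}\Psi_q\lesssim\frac{\delta^2}b+\frac{\delta\alpha^{-q}}b\big\{\Gamma(p,y)+\Gamma(p',y)+\Gamma(p,y')+\Gamma(p',y')\big\}. \tag{16}$$
Let $\tilde\Gamma(p,y)$ be the average of the expression in braces over all $p'\sim p$ and $y'\sim y$. Its row sums are also $\lesssim b$.

*Terms with two noise factors.* Let $p\ne y$, and apply Lemma 6(ii) at $p$ to $\mathbb E[\xi_p\xi'_y\Psi_q]$. The choice $p'=y$ occurs only if $p\sim y$, and it contributes $\lesssim\sqrt\delta/N$. Each other choice gives $\mathbb E[\xi'_y\xi_p\Delta_{pp'}\Psi_q]$, with weight $1/N$.

Apply Lemma 6(ii) to this expectation at $y$. The choices $y'\in\{p,p'\}$ again occur only if $p\sim y$, and they contribute $\lesssim\sqrt\delta/N$. The remaining choices give $\mathbb E[\xi'_y\xi_p\Delta_{yy'}\Delta_{pp'}\Psi_q]$, which (16) controls. For $p=y$, use $\Psi_q\lesssim\sqrt\delta$ directly. Altogether,
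$$\mathbb E[\xi_p\xi'_y\Psi_q]\lesssim\sqrt\delta\Big(\mathbf 1_{p=y}+\frac{\mathbf 1_{p\sim y}}N\Big)+\frac{\delta^2}b+\frac{\delta\alpha^{-q}}b\tilde\Gamma(p,y).$$
Multiply by $\beta_2^qh_{q,y}$ and sum over $q$ and $y$. By (15), the three terms contribute $\lesssim\sqrt\delta$, $\lesssim\delta$ and $\lesssim\delta$. Averaging over $p$ with weights $h_{0,p}/b$ completes the proof. ∎

### B.3 Small Denominators

In part (b) of Theorem 2, $V_t$ can be arbitrarily small. Rescale the $z_r$ so that $s=1$, which does not change $c_t$ or $F_t$. Since $s^2\ge\Sigma/(2b)$, the process $G_t$ is then regular with mean $a$, and $V_t$ is slow with mean one.

**Lemma 8.** Write $F_t=M_tV_t^{-1/2}$ and
$$c_t=\sum_{q\ge1}\Big(\beta_1^qM_{t-q}^2\,V_t^{-1/2}V_{t-q}^{-1/2}-\beta_2^qM_tM_{t-q}\,V_t^{-3/2}V_{t-q}^{1/2}\Big).$$
Replace each power of $V$ by a fixed smooth, compactly supported function that agrees with it on $[1/2,3/2]$. This changes $f$ and $C$ by $O(\delta)$.

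*Proof.* Let $e_t=\delta G_t^2/V_t\in[0,1]$ and $\Pi_{l,t}=\prod_{l<k\le t}(1-e_k)$. Whenever $V_t>0$, we have $\Pi_{l,t}=\beta_2^{t-l}V_l/V_t$. By Jensen's inequality,
$$F_t^2\le\frac1\delta\sum_{k\ge0}\mu_k\beta_2^{-k}\,e_{t-k}\Pi_{t-k,t}.$$
The weights $\mu_k\beta_2^{-k}$ decay geometrically, because $\beta_1/\beta_2\le2\beta_1/(1+\beta_1)<1$. Telescoping gives
$$\sum_{j\le t}e_j\Pi_{j,t}\le1,\qquad\sum_{t>l}e_{t-k}\Pi_{l,t}\le k+\sum_{j>l}e_j\Pi_{l,j-1}\le k+1.$$
Hence, for every realization,
$$F_t^2=O(1/\delta),\qquad\sum_{l\le t}F_l^2\,\Pi_{l,t}=O(1/\delta),\qquad\sum_{t>l}F_t^2\,\Pi_{l,t}=O(1/\delta). \tag{17}$$

The two terms with index $q$ in $c_t$ are bounded by $(\beta_1/\alpha)^qF_{t-q}^2$ and $|F_tF_{t-q}|\,\Pi_{t-q,t}$. Their replacements are $\lesssim\beta_1^q$ and $\lesssim\beta_2^q$. A term changes only if $V_t$ or $V_{t-q}$ leaves $[1/2,3/2]$. By (14) and Markov's inequality, this has probability $O(\delta^{10})$.

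Together with the first bound in (17) and Cauchy–Schwarz, this handles $F_t$, all the $\beta_1$-terms, and the $\beta_2$-terms with $q\le q_0:=\lceil\delta^{-2}\rceil$. The replaced terms with $q>q_0$ contribute $O(\beta_2^{q_0}/\delta)=O(\delta)$.

For the original terms with $q>q_0$, use $2|F_tF_{t-q}|\le F_{t-q}^2+F_t^2$ and the shift invariance of $\bar{\mathbb E}$. Factoring out $q_0$ steps of $\Pi$ and applying (17) gives
$$2\,\bar{\mathbb E}\sum_{q>q_0}|F_tF_{t-q}|\,\Pi_{t-q,t}\le\bar{\mathbb E}\sum_{q>q_0}\big(F_{t-q}^2\Pi_{t-q,t}+F_{t+q}^2\Pi_{t,t+q}\big)\lesssim\frac1\delta\,\bar{\mathbb E}\,\Pi_{t-q_0,t}.$$
Finally, $\mathbb E\,\Pi_{t-q_0,t}\le2\beta_2^{q_0}+\mathbb P(V_t<1/2)=O(\delta^{10})$. ∎

### B.4 Completing the Proof

We first pass from $\gamma_q$ to $\varrho_q$. Let $P_t$ be the set of all $N$ slots in the permutation read at time $t$. Batches from different permutations are uncorrelated, so
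$$|\varrho_q|\le\bar{\mathbb E}\Big[\frac N{b^2}|I_t\cap I_{t-q}|+\frac1b|P_t\cap I_{t-q}|\Big].$$
By (13), this implies
$$\sum_{q\in\mathbb Z}\beta_2^{|q|}|\varrho_q|\lesssim m. \tag{18}$$
We also have $|\beta_2^{|q+l|}-\beta_2^{|q|}|\le\beta_2^{|q|}(\beta_2^{-|l|}-1)$ and $\sum_l\omega_l(\beta_2^{-|l|}-1)\lesssim\delta$. The two-sided sums of $\beta_2^{|q|}\gamma_q$ and $\beta_2^{|q|}\varrho_q$ therefore differ by $O(\delta m)$. By symmetry,
$$\sum_{q\ge1}\beta_2^q\gamma_q=\sum_{q\ge1}\beta_2^q\varrho_q+\frac{\varrho_0-\gamma_0}2+O(\delta m). \tag{19}$$
Below, this error is multiplied by $|\Sigma_{ij}|/((N-1)s_is_j)\le2/m$, and so contributes $O(\delta)$.

*Part (a).* The processes $\partial_j\mathcal L_t/s_j$ and $\partial_{ij}\mathcal L_t/s_j$ are regular. The processes $V_{t,j}/s_j^2$ and $\partial_iV_{t,j}/(2s_j^2)$ are slow, with means $1$ and $\partial_is_j/s_j$. They are bounded, and the first is bounded away from zero. The functions of them that appear in (2) thus extend to functions with bounded derivatives, and Lemma 7 applies.

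Replace the slow processes by their means. In the $\beta_1$-sum, this costs $O(\sqrt\delta)$ and leaves an expression free of $\beta_2$. In the $\beta_2$-sum, it costs $O(\sqrt\delta+\max_i|a_i|)$ and leaves
$$-\sum_i\frac{\partial_is_j}{s_is_j^2}\sum_{q\ge1}\beta_2^q\,\bar{\mathbb E}[M_{t,j}M_{t-q,i}].$$
Insert (3) and (19), and absorb the term containing $\varrho_0-\gamma_0$ into $A_j$.

*Part (b).* Lemmas 8 and 7, followed by (3), give $f=a+O(\delta)$ and
$$C=a^2\Big\{\frac{\beta_1}{1-\beta_1}(1+\kappa\gamma_0)-\sum_{q\ge1}\beta_2^q(1+\kappa\gamma_q)\Big\}+O(\sqrt\delta+|a|).$$
By the definition of $\gamma_0$,
$$\Big(\frac{\beta_1}{1-\beta_1}+\frac12\Big)\gamma_0=\frac{\varrho_0}2+\sum_{q\ge1}\beta_1^q\varrho_q.$$
Combining this with (19) proves (7). ∎

## C Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Assumption R for $\beta_2'$ implies it for $\beta_2$. Put
$$L=\frac1{\delta'}-\frac1\delta\ge\frac1\delta,\qquad X=a^2\sum_{q\ge1}\big((\beta_2')^q-\beta_2^q\big)(1+\kappa\varrho_q).$$
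Since $\varrho_q\ge-1$, we have $X\ge(1-\kappa)a^2L\ge0$. Since $a^2\kappa\le2/m$, bound (18) for $\beta_2'$ gives $X\ge a^2L-O(1)$. Hence $a^2\lesssim\delta(1+X)$, and so $|a|\lesssim\sqrt\delta\,(1+X)$. By (7),
$$C(\beta_2')-C(\beta_2)\le-X+K'\sqrt\delta\,(1+X).$$
Choosing $\delta_0$ with $K'\sqrt{\delta_0}\le1/2$ proves the comparison.

For the bound on $C(\beta_2)$, repeat the argument with $X=a^2\sum_{q\ge1}(\beta_2^q-\beta_1^q)(1+\kappa\varrho_q)$ and $L=1/\delta-1/(1-\beta_1)\ge1/(2\delta)$. ∎

*Proof of Theorem 4.* All the samplers considered satisfy Assumption R with a common constant. We have $m\to\infty$ and $a^2\kappa m\to1$, so the error in (7) vanishes. Put
$$R(\beta)=\frac1m\sum_{q\ge1}\beta^q(1+\varrho_q).$$
By (18), $R(\beta_1)$ and $R(\beta_2)$ are bounded. Writing $1+\kappa\varrho_q=(1-\kappa)+\kappa(1+\varrho_q)$ in (7) gives
$$C=\frac{1-1/\kappa}x+R(\beta_1)-R(\beta_2)+o(1). \tag{20}$$

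(a) Under random reshuffling, two batches at lag $q\ge1$ are disjoint if they share an epoch and independent otherwise. They lie in different epochs for a fraction $\min(q/m,1)$ of the times $t$. The other two overlaps in Table 1 are immediate from (1).

In all three cases $R(\beta_1)\to0$. The limits of $R(\beta_2)$, in the order of the table, are
$$\frac1x,\qquad\int_0^\infty e^{-xy}\min(y,1)\,dy=\frac{1-e^{-x}}{x^2},\qquad\frac1{e^x-1}.$$

(b) Let $\chi(x)$ be the left side of (8). Differentiation gives
$$x^2\,\partial_xC_{\rm RR}=\frac1\kappa-\chi(x),\qquad\chi'(x)=\frac{2e^{-x}}{x^2}\Big(e^x-1-x-\frac{x^2}2\Big)>0.$$
Since $\chi(0+)=0$ and $\chi(\infty)=1$, the monotonicity claims follow. The maximum is positive because $C_{\rm RR}$ decreases to zero beyond $x_*$.

(c) Take a period that is a multiple of $m$. Choose $t$ uniformly in it, and then choose a sample uniformly from $\mathcal J_t$. Let $T_k$ be the time until the $k$th subsequent use of that sample. By (1),
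$$R(\beta)=\sum_{k\ge1}\mathbb E\beta^{T_k}.$$
Given the batch sequence and the epoch of $t$, the chosen sample is uniform over the dataset. Its position within any given epoch is therefore uniform, and $\mathbb ET_k=km$. Jensen's inequality yields
$$R(\beta_2)\ge\sum_{k\ge1}\beta_2^{km}\to\frac1{e^x-1}.$$
Also $T_k\ge(k-1)m+j$, where $j$ is the time to the start of the next epoch and is uniform on $\{1,\dots,m\}$. Hence $R(\beta_1)\le\beta_1/(m(1-\beta_1))\to0$. Now apply (20). ∎

## D Proof of Theorem 5

Here $z_r=w-Y_r$, so $C$ and $f$ are functions of $w$ alone. On $[W_1,W_0]$ we have $\kappa\in[\kappa_0,\kappa_1]$ and $a\asymp\sqrt\delta$. Also, $s^2=g^2+\frac{m-1}{N-1}=(1+o(1))/b$. Theorem 2(b) therefore gives, uniformly on this interval,
$$f=(1+o(1))\sqrt b\,g. \tag{21}$$
In particular, $f>0$ there for all late members of the sequence.

**The limit $\eta\to0$.** Fix such a member. Let $\Theta$ be a compact neighborhood of the segment $\{D=D_0,\ W_1\le w\le W_0\}$ on which $u,v,g,f>0$. Apply Theorem 1 with $n=\lceil T/\eta\rceil$.

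By (5), $D_t=D_0+O_{\mathbb P}(\eta)$ uniformly in $t\le n\wedge\tau$. By (6) and Grönwall's inequality, $S_t$ converges uniformly in probability, in the time $\eta t$, to the solution of $\dot S=-2f(w)$ with $w=(S^2-D_0^2)/4$. Equivalently,
$$\dot w=-f(w)\sqrt{D_0^2+4w}.$$
This solution crosses $W_1$ at nonzero speed in the interior of $\Theta$. Take $T$ slightly larger than its crossing time. Then, with probability tending to one, the run stops before time $n\wedge\tau$, and its rescaled stopping time converges in probability to the crossing time.

By (12), shortening the last step changes $D$ by $O(\eta^2)$. The sum in (5) is a Riemann sum, so the final imbalance is $D_0(1-\eta\Lambda+o_{\mathbb P}(\eta))$ with
$$\Lambda=\int_{W_1}^{W_0}\frac{C(w)}{f(w)}\,\frac{dw}{w\sqrt{D_0^2+4w}}.$$

**The limit along the sequence.** Since $N\ge m\to\infty$, we have $w\to1$ on the interval. Theorem 4(a) holds for every convergent sequence of ratios, so $C\to C_{\rm RR}(x,\kappa)$ uniformly in $\kappa\in[\kappa_0,\kappa_1]$. Using (21) and $dw/g=-d\kappa/(2\kappa)$, we find
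$$\sqrt b\,\Lambda\to\frac1{\sqrt{D_0^2+4}}\int_{\kappa_0}^{\kappa_1}C_{\rm RR}(x,\kappa)\,\frac{d\kappa}{2\kappa}.$$
Because $C_{\rm RR}$ is affine in $1/\kappa$, this is (9).

**The comparison.** Halving $\delta$ replaces $x$ by $x/2$, and a larger $\Lambda$ gives a smaller final $|D|$. The outcome is thus decided by the sign of
$$h(x)=C_{\rm RR}(x/2,\bar\kappa)-C_{\rm RR}(x,\bar\kappa).$$
If $\bar\kappa\le1$, then $h<0$ by Theorem 4(b), which proves (a).

If $\bar\kappa>1$, the same result gives $h<0$ on $(0,x_*]$ and $h>0$ on $[2x_*,\infty)$. On $(x_*,2x_*)$, the function $C_{\rm RR}(x/2,\bar\kappa)$ is strictly increasing and $C_{\rm RR}(x,\bar\kappa)$ is strictly decreasing. So $h$ has exactly one zero $x_c$, which proves (b). ∎
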